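\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\bS}{{\bf S}}\newcommand{\bA}{{\bf A}}\newcommand{\bM}{{\bf M}}
\newcommand{\bX}{{\bf X}}\newcommand{\Xb}{\overline{\bf X}}
\newcommand{\bu}{{\bf u}}\newcommand{\bq}{{\bf q}}\newcommand{\by}{{\bf y}}
\newcommand{\Sig}{\bm\Sigma}\newcommand{\bmu}{\bm\mu}\newcommand{\bd}{\bm\delta}
\newcommand{\bxi}{\bm\xi}\newcommand{\uF}{\underline F}\newcommand{\B}{\mathcal B}
\DeclareMathOperator{\tr}{tr}\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\im}{Im}\DeclareMathOperator{\re}{Re}

\title{The decomposite $T^2$-test direction by direction:\\
local power, a phase transition and a uniform improvement}
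\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quotation}
\noindent{\it Abstract:}
This paper studies tests for a normal mean vector when $p/n\to c\in(0,1)$. Tsai and Tsai gave a local power function for the decomposite $T^2$-test, assuming that the sample eigenvectors converge. We find the local power without that assumption. We then find the largest power that any orthogonally invariant test can have against a given nonrandom local alternative. This bound has a phase transition: it is an explicit normal probability on one side of a spectral threshold, and it is one on the other side. The decomposite test reaches the bound only for one explicit spectral profile of the mean. Finally, when the population spectrum is on the first side of the threshold, we construct an exact test that is asymptotically admissible among invariant tests and at least as powerful as the decomposite test in every direction. For regular spectra it is strictly more powerful in every direction if and only if the population spectrum has a gap.
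\end{quotation}

\section{Introduction}

Let $\bX_1,\dots,\bX_n$ be a sample from $N_p(\bmu,\Sig)$ with $\Sig>0$ unknown, and consider the problem
\begin{equation}\label{H}
H_0:\bmu={\bf0}\quad\mbox{versus}\quad H_1:\bmu\ne{\bf0}
\end{equation}
when $p$ is proportional to $n$. Write $\Xb$ for the sample mean and $\bS$ for the unbiased sample covariance matrix, so that Hotelling's statistic is $n\Xb^\top\bS^{-1}\Xb$.

Bai and Saranadasa \cite{BS} showed that Hotelling's test loses power in this regime, and they replaced $\bS$ by the identity. Chen et al.\ \cite{Chen} and Li et al.\ \cite{LAPPW} used a ridge estimator. Li, Aue and Paul \cite{LAP} replaced $\bS^{-1}$ by $f(\bS)$ for an analytic function $f$ and derived the local power. Robinson et al.\ \cite{R22} proposed nonlinear shrinkage. Later, Robinson and Latimer \cite{RL} found the best $f$ for a given normal prior on the mean, under regularity conditions on the spectrum. More recently, Feng, Zhou and Wang \cite{FZW} treated ridge tests for elliptical data, and Wang \cite{W} obtained maximin powers for spiked models with $n=o(p)$.

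Tsai and Tsai \cite{TT} inserted the estimator of Ledoit and Wolf \cite{LW}, which is asymptotically optimal under Stein loss. They called
\begin{equation}\label{TN}
T_N^2=n\Xb^\top\widehat\Sig_{LW}^{-1}\Xb
\end{equation}
the decomposite statistic and studied it under the alternatives
\begin{equation}\label{alt}
\bmu=n^{-1/2}p^{1/4}\bd,\qquad \bd^\top\Sig^{-1}\bd=O(1).
\end{equation}
Their main result, Theorem 3, assumes that the eigenvector matrix of $\bS$ converges to a nonrandom orthogonal matrix. It gives the power as
\begin{equation}\label{old}
\Phi\big(-z_\alpha+(2d_0)^{-1/2}\bd^\top{\bf C}_0\bd\big),
\end{equation}
where $d_0>0$ is a constant and ${\bf C}_0$ is a nonrandom matrix whose eigenvalues are the oracle shrinkage weights. What can be achieved for general $\Sig$ is left open in their Remark 2.

We remove the eigenvector assumption and answer the optimality question for each nonrandom $\bd$ away from a critical boundary.
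\begin{enumerate}
\item Theorem \ref{t1} gives the local power of $T_N^2$. It differs from \eqref{old} whenever the limiting population spectrum is not a single point.
\item Theorem \ref{t2} gives the largest local power among \emph{all} orthogonally invariant tests, quadratic or not, and locates its phase transition.
\item Theorem \ref{t3} identifies the alternatives at which $T_N^2$ reaches that bound.
\item Theorem \ref{t4} gives an exact test that is nowhere worse than $T_N^2$ and cannot itself be improved. It also states exactly when the gain is strict.
\end{enumerate}
The normal limit in Theorem \ref{t1} is close to that of \cite{LAP}. Its new features are the estimated, non-analytic weights and the form of the variance. The main contributions are Theorems \ref{t2}--\ref{t4}. In contrast with the optimality results of \cite{LAP,RL}, they use no prior on the mean and do not confine the competitors to shrinkage statistics. Theorem \ref{t2} is an analogue, for the mean, of the power envelopes for covariance spikes of Onatski, Moreira and Hallin \cite{OMH} and Johnstone and Onatski \cite{JO}.

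Section 2 describes the estimator and the random matrix facts that we need. Section 3 contains the theorems and their proofs. Section 4 compares the tests in examples, and Section 5 concludes.

\section{The orthogonally equivariant estimator and its limit}

Let $\Sig$ have eigenvalues $\gamma_k$ and orthonormal eigenvectors ${\bf v}_k$. We assume the following throughout.

A1. $p/n\to c\in(0,1)$.

A2. All $\gamma_k$ lie in a fixed interval $[h_1,h_2]\subset(0,\infty)$, and their empirical distribution $H^{(p)}$ converges weakly to $H$.

In \cite{TT} only $\supp H$ is required to lie in $[h_1,h_2]$. We may enlarge this interval when convenient. Limits of random quantities are in probability, and $C$ denotes a constant that may change from line to line. Put
\begin{equation}\label{zeta}
\zeta(u)=u+cu\int\frac{t\,dH(t)}{u-t},\qquad
\Theta(u)=c\int\frac{t^2\,dH(t)}{|u-t|^2}\in(0,\infty].
\end{equation}
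For $u$ in the upper half-plane $\mathbb C^+$ we have
\begin{equation}\label{imz}
\im\zeta(u)=\{1-\Theta(u)\}\im u .
\end{equation}
Define $\zeta_n$ and $\Theta_n$ in the same way from $(p/n,H^{(p)})$.

We use three published facts. First, for $z\in\mathbb C^+$ the equation $\zeta(u)=z$ has a unique root $\omega=\omega(z)$ in $\mathbb C^+$. The spectral distribution of $\bS$ converges to a law $F$, and $-1/\omega(z)$ is the Stieltjes transform $\int(x-z)^{-1}d\uF(x)$ of $\uF=(1-c)\delta_{\{0\}}+cF$ (Silverstein \cite{Sil}). Here $\delta_{\{t\}}$ is the unit mass at $t$. Second, there is a compact interval $I\subset(0,\infty)$, depending only on $c,h_1,h_2$, that contains all eigenvalues of $\bS$ with probability tending to one (Bai and Silverstein \cite{Book}). Third, for nonrandom ${\bf C}$ of bounded trace norm,
\begin{equation}\label{de}
\tr{\bf C}\Big\{(\bS-z)^{-1}-\frac{\omega}{z}(\Sig-\omega)^{-1}\Big\}\to0
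\end{equation}
(Rubio and Mestre \cite{RM}).

We set $\omega(\bar z)=\overline{\omega(z)}$ and $r_z(x)=1/(x-z)$. The span of the $r_z$, $z\notin\mathbb R$, is uniformly dense in the continuous functions that vanish at infinity. The next proof uses a derivative bound of the kind found in Biane \cite{Bi}.

\begin{lemma}\label{l1}
The function $\omega$ extends continuously to $\mathbb C^+\cup\mathbb R$. It satisfies $\omega(0)=0$, $\Theta(\omega(z))\le1$ and, for $z\ne0$, $|z/\omega(z)-1|\le\sqrt c$. If $c_j\to c$ and laws $H_j$ on $[0,\infty)$ converge weakly to $H$, then the corresponding $\omega_j$ converge to $\omega$ uniformly on bounded subsets of $\mathbb C^+\cup\mathbb R$.
\end{lemma}

\begin{proof}
Let $z\in\mathbb C^+$. By \eqref{imz}, $\Theta(\omega)<1$ and $\im\omega\ge\im z$. The Cauchy--Schwarz inequality gives $|z/\omega-1|^2\le c\,\Theta(\omega)\le c$. Thus the $\omega_j$ are uniformly bounded on bounded sets. On such sets
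\[
\re\zeta'(\omega)=1-\Theta(\omega)+2c(\im\omega)^2\int\frac{t^2dH(t)}{|\omega-t|^4}\ge\frac{(\im\omega)^2}{C},
\]
and the same holds for $(c_j,H_j)$ with $j$ large. Since $\omega'=1/\zeta'(\omega)$, the functions $(\im\omega_j)^3$ are uniformly Lipschitz. The gradient estimate for harmonic functions then gives $|\omega_j'(z)|\le C(\im z)^{-2/3}$. Hence $\omega$ and the $\omega_j$ are uniformly H\"older continuous up to the real line.

For $z\in\mathbb C^+$, every limit point of $\omega_j(z)$ lies in $\mathbb C^+$ and solves $\zeta(u)=z$. This proves the convergence. The inequality for $\Theta$ extends to real $z$ by Fatou's lemma.
\end{proof}

On $(0,\infty)$ the law $\uF$ therefore has the continuous density $\uF'=\im\omega/(\pi|\omega|^2)$. Call the open set $\B=\{x:\im\omega(x)>0\}\subset I$ the bulk. The oracle weight of Ledoit and P\'ech\'e \cite{LP}, given as (2.7) in \cite{TT}, is
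\begin{equation}\label{a}
a(x)=2\re\frac1{\omega(x)}-\frac{1-c}{x},\qquad x>0 .
\end{equation}
Lemma \ref{l1} shows that $\re\omega(x)>0$ and $xa(x)\ge(1-\sqrt c)^2$.

The estimator in \eqref{TN} is $\widehat\Sig_{LW}^{-1}=\hat a(\bS)$. Here $\hat a$ is \eqref{a} computed from $(p/n,\widehat H)$, and $\widehat H$ is an estimator of $H$ based on the sample eigenvalues. We allow any weakly consistent $\widehat H$. One is given in \cite{LW} under the conditions stated there, and Lemma \ref{l9} below gives another. By Lemma \ref{l1}, $\sup_I|\hat a-a|\to0$.

Fix $t\in[h_1,h_2]$. Moving one eigenvalue of $\Sig$ to $t$ does not change $H$. Applying \eqref{de} to its eigenvector, we see that $\omega/\{z(t-\omega)\}$ is the Stieltjes transform of a probability measure $\Pi_t$ on $I$, which is weakly continuous in $t$. Define
\begin{equation}\label{kappa}
b_f(t)=t\int f\,d\Pi_t,\qquad \kappa_t(dx)=\frac xt\,\Pi_t(dx),\qquad
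k_t(x)=\frac{|\omega(x)|^2}{|t-\omega(x)|^2}.
\end{equation}
Then $\kappa_t$ is a probability measure with Stieltjes transform $1/(t-\omega)$.

Let $\beta_k=\gamma_k^{-1/2}{\bf v}_k^\top\bd$. We say that the sequence $\bd$ has \emph{profile} $G$ if $\sum_k\beta_k^2\delta_{\{\gamma_k\}}$ converges weakly to $G$. Its total mass is $|G|=\lim\bd^\top\Sig^{-1}\bd$. Every sequence \eqref{alt} has a subsequence with a profile. By \eqref{de}, for continuous $f$,
\begin{equation}\label{drift}
\bd^\top f(\bS)\bd\to\int b_f\,dG .
\end{equation}

Call $\bd$ \emph{subcritical} if all $\gamma_k$ with $\beta_k\neq0$ lie in a fixed compact set on which $\Theta>1$. Call it \emph{supercritical} if $G\{t:\Theta(t)<1\}>0$. The boundary $\Theta=1$ is the known threshold at which a population spike produces an isolated sample eigenvalue \cite{BBP,BY}.

\begin{lemma}\label{l2}
(i) Let $\Theta>1$ on a compact set $J\subset[h_1,h_2]$. There are $\epsilon>0$ and a complex neighbourhood of $J$ on which $\Theta\ge1+\epsilon$ and, for large $n$, $\Theta_n\ge1+\epsilon$. The function $k_t(x)$ is bounded and continuous on $J\times[0,\infty)$, and $\kappa_t=k_t\uF$ for $t\in J$.

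(ii) If $\Theta(t)<1$, then $\kappa_t$ gives mass at least $1-\Theta(t)$ to the $\uF$-null set $I\setminus\B$.
\end{lemma}

\begin{proof}
(i) If $u_n\to u$, then both $\liminf\Theta(u_n)$ and $\liminf\Theta_n(u_n)$ are at least $\Theta(u)$. Compactness gives the first claim. By Lemma \ref{l1}, $\omega$ never enters this neighbourhood. So $1/(t-\omega)$ is bounded and continuous up to the real line, and Stieltjes inversion gives the rest.

(ii) By dominated convergence, $z=\zeta(t+iy)=\zeta(t)+iy\{1-\Theta(t)+o(1)\}$ as $y\downarrow0$. Uniqueness of the root gives $\omega(z)=t+iy$. Thus $\{\zeta(t)-z\}/\{t-\omega(z)\}\to1-\Theta(t)$, and this limit is the mass of $\kappa_t$ at $\zeta(t)$. Since $\omega(\zeta(t))=t$ is real, $\zeta(t)\notin\B$.
\end{proof}

We write $k_G=\int k_t\,dG(t)$ and $\kappa_G=\int\kappa_t\,dG(t)$. We also write
\[
\langle w,w'\rangle=\int ww'\,d\uF-\int w\,d\uF\int w'\,d\uF,\qquad\|w\|^2=\langle w,w\rangle .
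\]
With this product, $L^2(\uF)$ modulo constants is a Hilbert space $\mathcal H$. The product is extended bilinearly to complex functions.

\section{Main results}

Let $\bX$ be the $n\times p$ data matrix, and put $\bA=\bX^\top\bX/n$ and $\bM=\bX\bX^\top/n$. The eigenvalues of $\bM$ are $\ell_1>\dots>\ell_p>0=\ell_{p+1}=\dots=\ell_n$, and we denote the whole list by $\ell$. With $\by=\sqrt n\,\Xb$ and $\bS_0=(n-1)\bS/n$ we have $\bA=\bS_0+\by\by^\top/n$, where $\by$ is independent of $\bS_0$. Under $H_0$ the facts quoted for $\bS$ hold for $\bA$ as well.

\subsection{The asymptotic distribution of $T_N^2$}

We first introduce a measure that determines both the variance of $T_N^2$ and the alternatives against which it is optimal. For $x\in\B$ write $\omega_x=\omega(x)$. By \eqref{imz}, $\nu_x(dt)=ct^2|t-\omega_x|^{-2}H(dt)$ is a probability measure. Since $\zeta(\omega_x)=\zeta(\bar\omega_x)=x$, taking a second divided difference of $\zeta$ gives
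\[
\zeta(u)-x=(u-\omega_x)(u-\bar\omega_x)\int\frac{\nu_x(dt)}{u-t}.
\]
The reciprocal of the last integral maps $\mathbb C^+$ into itself. Its Nevanlinna representation is
\begin{equation}\label{nev}
\frac{(u-\omega_x)(u-\bar\omega_x)}{\zeta(u)-x}=u-\int t\,\nu_x(dt)+\int\frac{\sigma_x(dt)}{t-u}.
\end{equation}
Here $\sigma_x$ is a positive measure on the convex hull of $\supp H$, and its mass is the variance of $\nu_x$. Outside $\supp H$ the left side is meromorphic. So there $\sigma_x$ consists of one positive atom at each real root of $\zeta(t)=x$. Define the finite measure
\begin{equation}\label{GN}
G_N(dt)=cH(dt)+\frac1{t^2}\int_\B\rho(x)\,\sigma_x(dt)\,dx,\qquad
\rho(x)=\frac{\im(\omega_x^2)}{\pi x|\omega_x|^2}.
\end{equation}
We have $\rho>0$ on $\B$, because $\re\omega_x>0$.

\begin{lemma}\label{l3}
For continuous $f$ and $g$, $n^{-1}\tr\Sig f(\bS)\Sig g(\bS)$ converges to a constant $D(f,g)$. With $\omega_j=\omega(z_j)$,
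\begin{equation}\label{D}
D(r_{z_1},r_{z_2})=\frac{\omega_1\omega_2}{z_1z_2}\Big(\frac{\omega_1-\omega_2}{z_1-z_2}-1\Big),\qquad
D(a,g)=\int b_g\,dG_N .
\end{equation}
\end{lemma}

\begin{proof}
The first formula is the kernel of \cite{LAP}. We include a short derivation. Take $\bmu={\bf0}$ and $z_1\ne z_2$; the case $z_1=z_2$ follows by continuity. By \eqref{de}, both $n^{-1}\tr\Sig(\bA-z)^{-1}$ and $\by^\top(\bS_0-z)^{-1}\by/n$ tend to $\omega/z-1$. Since $E(\by\by^\top|\bA)=\bA$,
\[
\frac1nE\,\by^\top(\bA-z_1)^{-1}\Sig(\bA-z_2)^{-1}\by
=\frac1nE\tr\Sig\bA(\bA-z_1)^{-1}(\bA-z_2)^{-1}\to\frac{\omega_1-\omega_2}{z_1-z_2}-1 .
\]
By the Sherman--Morrison formula, the left side equals
\[
\frac{z_1z_2}{\omega_1\omega_2}\,\frac1nE\tr\Sig(\bS_0-z_1)^{-1}\Sig(\bS_0-z_2)^{-1}+o(1).
\]
The normalized trace has variance $O(1/n)$ by the Efron--Stein inequality. This proves the first formula. Uniform approximation on $I$ gives the existence of $D(f,g)$.

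Now fix $z\in\mathbb C^+$ and put $N(f)=(z/\omega)D(f,r_z)$. The function $z_1\mapsto N(r_{z_1})$ is analytic off $\supp F$, vanishes at infinity, and has continuous boundary values from each side. It is therefore the Stieltjes transform of its jump. Hence, for all continuous $f$,
\[
N(f)=\int_\B f(x)\frac{\im\omega_x}{\pi x}\Big(\frac{\omega-2\re\omega_x}{z-x}-1\Big)dx .
\]
As $z_1\to0$ we have $\omega_1/z_1\to1/(1-c)$, so $(1-c)N(1/x)=\omega/z-1$. By \eqref{a},
\begin{equation}\label{Na}
N(a)=\int_\B\rho(x)\Big(\frac{\omega-2\re\omega_x}{z-x}-1\Big)dx+1-\frac\omega z .
\end{equation}
Subtract \eqref{nev} at $u=0$ from \eqref{nev} at $u=\omega$, and divide by $\omega$. This gives
\[
\frac{\omega-2\re\omega_x}{z-x}-1=\int\frac{\sigma_x(dt)}{t(t-\omega)}+\frac{|\omega_x|^2}{\omega}\Big(\frac1{x-z}-\frac1x\Big).
\]
The function $\omega^2/z-z$ is bounded, is analytic off $\supp F$, and vanishes at $0$. Recovering it from its jump, we get
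\[
\int_\B\rho(x)|\omega_x|^2\Big(\frac1{x-z}-\frac1x\Big)dx=\frac{\omega^2}z-z .
\]
Insert the last two displays in \eqref{Na}, and use $1-z/\omega=c\int t(t-\omega)^{-1}dH$. The result is $N(a)=\int t(t-\omega)^{-1}dG_N$. This is the second formula for $g=r_z$, and general $g$ follows by approximation.
\end{proof}

Let $\bm\Psi=\Sig^{1/2}\widehat\Sig_{LW}^{-1}\Sig^{1/2}$ and $Z_N=(T_N^2-\tr\bm\Psi)/(2\tr\bm\Psi^2)^{1/2}$. This is the standardization used in the proof of Theorem 3 of \cite{TT}, with the actual estimator in place of its assumed limit. As in that paper, it involves $\Sig$. The test of Section 3.4 will not.

\begin{theorem}\label{t1}
Under A1, A2 and the alternatives \eqref{alt} with profile $G$,
\begin{equation}\label{pow}
P(Z_N>z_\alpha)\to\Phi\Big(-z_\alpha+\frac{1}{\sqrt{2d}}\int b_a\,dG\Big),\qquad d=\frac1c\int b_a\,dG_N>0 .
\end{equation}
\end{theorem}

\begin{proof}
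Write $\Sig^{-1/2}\by={\bf z}+p^{1/4}\Sig^{-1/2}\bd$, where ${\bf z}$ is standard normal and independent of $\bS$. The operator norm of $\bm\Psi$ is $O_P(1)$, so
\[
T_N^2-\tr\bm\Psi=({\bf z}^\top\bm\Psi{\bf z}-\tr\bm\Psi)+\sqrt p\,\bd^\top\hat a(\bS)\bd+O_P(p^{1/4}).
\]
By Lemmas \ref{l1} and \ref{l3}, $p^{-1}\tr\bm\Psi^2\to d$, and $d>0$ because $a>0$. Apply Lyapunov's theorem to the first term, conditionally on $\bS$, and apply \eqref{drift} to the second.
\end{proof}

\begin{remark}
Formula \eqref{old} can agree with \eqref{pow} for all $\bd$ only if $H$ is a point mass. Indeed, put $\tilde a(t)=\int a\,d\Pi_t$. Agreement means that $d_0^{-1/2}{\bf C}_0-d^{-1/2}\tilde a(\Sig)\to0$ in operator norm. The eigenvalues of ${\bf C}_0$ are the values of $a$ at the quantiles of $F$, and $\int\Pi_t\,dH(t)=F$. Comparing first moments of the spectra gives $d_0=d$. Comparing second moments gives $\int\tilde a^2dH=\int a^2dF$. Each $\Pi_t$ has a positive density on $\B$, so this equality in Jensen's inequality makes $a$ constant on $\B$. By \cite{LP}, $p^{-1}\tr\Sig^{-1}f(\bS)\to\int fa\,dF$. Taking $f=1$ and $f(x)=x$ yields $\int t\,dH\int t^{-1}dH=1$, so $H$ is a point mass.
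\end{remark}

\subsection{The sample eigenvectors in a subcritical direction}

In this subsection the data are drawn under $H_0$, and $\bd$ is subcritical with profile $G$. Let $J$ be the compact set in that definition. Write
\[
\bX=\sqrt n\sum_{i\le p}\sqrt{\ell_i}\,\bq_i\bu_i^\top .
\]
Choose the signs of the $\bu_i$ at random, and complete the $\bq_i$ at random to an orthogonal matrix ${\bf Q}$ of order $n$. Then ${\bf Q}$ has the Haar law and is independent of $\ell$ and ${\bf U}=(\bu_1,\dots,\bu_p)$. Given $\ell$, the density of ${\bf U}$ with respect to Haar measure is proportional to
\begin{equation}\label{hc}
\exp\Big(-\frac n2\sum_i\ell_i\,\bu_i^\top\Sig^{-1}\bu_i\Big).
\end{equation}
The vectors $\bxi_k=\gamma_k^{-1/2}\bX{\bf v}_k$ are independent and standard normal, and $\bM=n^{-1}\sum_k\gamma_k\bxi_k\bxi_k^\top$. The likelihood ratio will depend on
\[
{\bf g}=\bX\Sig^{-1}\bd=\sum_k\beta_k\bxi_k,\qquad g_i=\bq_i^\top{\bf g}.
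\]
For $i>p$ we have $g_i=0$ and $k_G(\ell_i)=0$.

Much is known about such overlaps for regular spectra \cite{KY,DLY,LinPan}. Here we need bounds without factors $n^\epsilon$, without edge regularity, and conditionally on $\ell$, so we prove them directly. Passing from one scale to the next is a standard device for local laws; see Knowles and Yin \cite{KY}, and Cacciapuoti, Maltsev and Schlein \cite{CMS} for the scale $1/n$.

For $z\in\mathbb C^+$ put $K=n\im z$ and $\bM_k=\bM-\gamma_k\bxi_k\bxi_k^\top/n$. Define
\begin{align*}
m&=n^{-1}\tr(\bM-z)^{-1},& \Gamma_{kl}&=n^{-1}\bxi_k^\top(\bM-z)^{-1}\bxi_l,\\
\tilde m_k&=n^{-1}\tr(\bM_k-z)^{-1},& m_k&=n^{-1}\bxi_k^\top(\bM_k-z)^{-1}\bxi_k .
\end{align*}
The Sherman--Morrison formula and the moment bound for Gaussian quadratic forms give, for $q\ge2$,
\begin{equation}\label{sm}
\Gamma_{kk}=\frac{m_k}{1+\gamma_km_k},\quad |m-\tilde m_k|\le\frac1K,\quad
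E\big(|m_k-\tilde m_k|^q\,\big|\,\bM_k\big)\le C_q\Big(\frac{\im\tilde m_k}K\Big)^{q/2}.
\end{equation}

\begin{lemma}\label{l4}
Fix $q\ge2$ and $L>1$. Let $\mathcal E$ be the event that $L^{-1}\le|m|\le L$ and $\im m\ge K^{-1/8}$. There are constants $C$ and $K_0$, not depending on $n$ or $z$, such that
\[
E\,|z-\zeta_n(-1/m)|^q1_{\mathcal E}\le CK^{-q/4}\qquad\mbox{for }K\ge K_0 .
\]
\end{lemma}

\begin{proof}
From $1+zm=n^{-1}\sum_k\gamma_k\Gamma_{kk}$ we obtain
\[
m\{z-\zeta_n(-1/m)\}=\frac1n\sum_k\frac{\gamma_k(m_k-m)}{(1+\gamma_km_k)(1+\gamma_km)} .
\]
On $\mathcal E$ the $k$th summand has modulus at most $CK^{1/8}|m_k-m|/\im m_k$. For large $K$, $\mathcal E$ is contained in the event $K^{-1/8}/2\le\im\tilde m_k\le L+1$, which depends only on $\bM_k$. Condition on such an $\bM_k$. By \eqref{sm}, the $L^{2q}$ norm of $m_k-m$ is at most $CK^{-1/2}$.

Further, $\im m_k$ is a weighted sum of independent $\chi_1^2$ variables. The weights lie in $[0,1/K]$ and add up to $\im\tilde m_k$. By concavity of the logarithm, the Laplace transform of $\im m_k$ is at most that of $\chi^2_\nu/K$, where $\nu=K\im\tilde m_k\ge K^{7/8}/2$. The same inequality follows for negative moments. So the $L^{2q}$ norm of $1/\im m_k$ is at most $CK^{1/8}$. The inequalities of H\"older and Minkowski finish the proof.
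\end{proof}

\begin{lemma}\label{l5}
We have $E\,n^{-1}\sum_{i:\ell_i\in I}g_i^6\le C$. In particular, $n^{-1}\sum_ig_i^6=O_P(1)$.
\end{lemma}

\begin{proof}
Let $J^*=\{-1/t:t\in J\}$, and let $\mathcal N$ be its closed complex $3r$-neighbourhood. By Lemma \ref{l2} we can choose $r>0$ so that $0\notin\mathcal N$ and $\Theta_n(-1/u)\ge1+\epsilon$ for $u\in\mathcal N$. If $m\in\mathcal N$ and $\im m\ge K^{-1/8}$, then \eqref{imz} gives $\im\{z-\zeta_n(-1/m)\}\ge K^{-1/8}/C$. By Lemma \ref{l4} with $q=32$,
\begin{equation}\label{rep}
P\big(m(z)\in\mathcal N,\ \im m(z)\ge K^{-1/8}\big)\le CK^{-4},\qquad K\ge K_0 .
\end{equation}

Fix a real $x$, and take $K$ so large that $\sum_{j\ge0}(2^jK)^{-1/8}\le r$. Put $z_j=x+i2^jK/n$. Comparing the sums term by term shows that $|m(z_{j+1})-m(z_j)|\le\im m(z_j)$. Suppose that $m(z_0)$ is within $2r$ of $J^*$ and that the event in \eqref{rep} occurs at no $z_j$. By induction, $m(z_j)\in\mathcal N$ for all $j$. This is impossible, since $m(z_j)\to0$. Summing \eqref{rep} over $j$, we conclude that
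\[
P\{{\rm dist}(m(z_0),J^*)\le2r\}\le CK^{-4}.
\]

Let $\gamma_k\in J$, and work at $z_0$. Outside the last event, $\Lambda=|\tilde m_k+1/\gamma_k|$ is at least $\max(3r/2,\im\tilde m_k)$ for large $K$. Given such an $\bM_k$, the inequality $|m_k+1/\gamma_k|\le r$ forces $|m_k-\tilde m_k|\ge\Lambda/3$. By \eqref{sm} with $q=8$, this has probability at most $CK^{-4}$. Hence $P(|\Gamma_{kk}(z_0)|>C_1)\le CK^{-4}$ for a constant $C_1$.

Since $\im\Gamma_{kk}(x+i/n)\le K\im\Gamma_{kk}(x+iK/n)$ and $K$ is arbitrary, the third moment of $\im\Gamma_{kk}(x+i/n)$ is bounded uniformly in $x$, $k$ and $n$. Also
\[
\{\im\Gamma_{kk}(x+i/n)\}^3\ge\frac18\sum_{j:|\ell_j-x|\le1/n}(\bq_j^\top\bxi_k)^6 .
\]
Integrating over a bounded neighbourhood of $I$ gives $E\,n^{-1}\sum_{\ell_j\in I}(\bq_j^\top\bxi_k)^6\le C$.

Finally, changing the signs of the $\bxi_k$ alters neither their joint law nor $\bM$. The inequalities of Khintchine and Jensen therefore give
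\[
E(g_j^6|\bM)\le15\Big(\sum_k\beta_k^2\Big)^2\sum_k\beta_k^2\,E\{(\bq_j^\top\bxi_k)^6|\bM\},
\]
and the lemma follows.
\end{proof}

\begin{lemma}\label{l6}
If $z_n\to x\in\B$ and $\im z_n\ge n^{-4/5}$, then
\[
m(z_n)\to-\frac1{\omega(x)},\qquad\frac1n\sum_i\frac{g_i^2}{\ell_i-z_n}\to\int\frac{dG(t)}{t-\omega(x)} .
\]
\end{lemma}

\begin{proof}
The point $-1/\omega(x)\in\mathbb C^+$ is an isolated zero of $u\mapsto\zeta(-1/u)-x$. Take an arbitrarily small closed annulus around it on which this function does not vanish. Consider the vertical segment from $\re z_n+i\eta_1$ down to $z_n$. If $\eta_1$ is small and $n$ is large, then $|\zeta_n(-1/u)-z|$ is bounded below for $u$ in the annulus and $z$ on the segment.

On the segment $K\ge n^{1/5}$. By Lemma \ref{l4}, the probability that $m(z)$ lies in the annulus is smaller than any power of $1/n$. Apply this on a grid of mesh $n^{-3}$. Since $|m'|\le n^2$, with probability tending to one $m$ does not cross the annulus along the segment. At the top of the segment $m\to-1/\omega(x+i\eta_1)$, which lies inside the inner circle for small $\eta_1$. The first claim follows.

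For $k\ne l$, remove both $\bxi_k$ and $\bxi_l$ from $\bM$ to get $\bM_{kl}$. Put
\[
{\bf m}_{kl}=n^{-1}(\bxi_k,\bxi_l)^\top(\bM_{kl}-z_n)^{-1}(\bxi_k,\bxi_l).
\]
Bounds as in \eqref{sm} and a union bound show that ${\bf m}_{kl}\to-{\bf I}_2/\omega(x)$, uniformly over pairs. By Woodbury's formula, the corresponding $2\times2$ block of $(\Gamma_{kl})$ is $\{{\bf m}_{kl}^{-1}+{\rm diag}(\gamma_k,\gamma_l)\}^{-1}$. Thus
\[
\max_k\Big|\Gamma_{kk}-\frac1{\gamma_k-\omega(x)}\Big|\to0,\qquad\max_{k\ne l}|\Gamma_{kl}|\to0 .
\]
The sum in the second claim is $\sum_{k,l}\beta_k\beta_l\Gamma_{kl}$. Under random sign changes of the $\bxi_k$, its off-diagonal part has conditional second moment at most $C\max_{k\ne l}|\Gamma_{kl}|^2$. Its diagonal part has the stated limit.
\end{proof}

\begin{lemma}\label{l7}
Let $w_1,\dots,w_n$ be uniformly bounded weights that are conditionally independent of ${\bf U}$ given $\ell$. Then $n^{-1}\sum_iw_i\{g_i^2-k_G(\ell_i)\}\to0$.
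\end{lemma}

\begin{proof}
Let $\B_0\subset\B$ be a finite union of compact intervals, and put $\eta=n^{-3/4}$. Each interval $[j\eta,(j+1)\eta)\subset\B_0$ defines a \emph{window} $W$, the set of $i$ with $\ell_i$ in that interval. Write $x_W=j\eta$.

Apply Lemma \ref{l6} at the points $x_W+\eta z$, $z\in\mathbb C^+$, passing to subsequences along which $x_W$ converges. The measures $n^{-1}\sum\delta_{\{\ell_i\}}$ and $n^{-1}\sum g_i^2\delta_{\{\ell_i\}}$, magnified by $1/\eta$ around $x_W$, then have Poisson integrals that tend to constants. So they converge vaguely to multiples of Lebesgue measure, and
\[
\frac{|W|}{n\eta}-\uF'(x_W)\to0,\qquad\frac1{n\eta}\sum_{i\in W}\{g_i^2-k_G(\ell_i)\}\to0 .
\]
This holds for every nonrandom choice of one window for each $n$. Hence both quantities are uniformly $o(1)$ outside a fraction $o_P(1)$ of the windows.

Call $W$ regular if $0<|W|\le(1+\max\uF')n\eta$. This property depends only on $\ell$. The regular windows contain all but $n\uF(\B\setminus\B_0)+o_P(n)$ of the indices $i\le p$. By Lemma \ref{l5} and H\"older's inequality, any $\epsilon n$ indices contribute $O_P(\epsilon^{2/3})$ to the average in the lemma. Since $\B_0$ can be increased to $\B$, only regular windows need be considered. The last display handles weights that are constant on each of them. We may therefore assume that the weights sum to zero on each regular window and vanish elsewhere. The term containing $k_G$ is then $o(1)$ by uniform continuity.

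Put $\chi_i=\sqrt n\,\bu_i^\top\Sig^{-1}\bd$. Then $g_i^2=\ell_i\chi_i^2$ and $n^{-1}\sum\chi_i^2\le C$. Replacing $\ell_i$ by $x_W$ costs $O(\eta)$, and $x_W$ can be absorbed in the weights. It remains to show that the bounded variable
\[
T=\frac1n\sum_iw_i\chi_i^2=\frac1n\sum_W\frac1{|W|}\sum_{i,j\in W}w_i(\chi_i^2-\chi_j^2)
\]
tends to zero.

Let $E'$ denote expectation given $\ell$ and the weights, and put $a_{ij}=\bu_i^\top\Sig^{-1}\bu_j$. For $i\neq j$, let $\partial$ be the infinitesimal rotation with $\partial\bu_i=\bu_j$ and $\partial\bu_j=-\bu_i$. Integration by parts in \eqref{hc} gives
\begin{equation}\label{ibp}
E'(\partial f)=n(\ell_i-\ell_j)E'(a_{ij}f)
\end{equation}
for smooth $f({\bf U})$. The choice $f=a_{ij}$ yields $E'a_{jj}-E'a_{ii}=n(\ell_i-\ell_j)E'a_{ij}^2$. Thus $E'a_{ii}$ is monotone in $i$, and its oscillations $o_W$ over the windows satisfy $\sum_Wo_W\le1/h_1$. The same identity gives
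\[
E'\{n(\ell_i-\ell_j)a_{ij}\}^2\le n\eta\,o_W\qquad(i,j\in W).
\]
The choice $f=\chi_i\chi_jT$ in \eqref{ibp} yields
\[
E'\{(\chi_i^2-\chi_j^2)T\}=\frac2n(w_i-w_j)E'(\chi_i^2\chi_j^2)-n(\ell_i-\ell_j)E'(a_{ij}\chi_i\chi_jT).
\]
Put $V_W=\sum_{i\in W}E'\chi_i^4$ and $V=\sum_WV_W$. By Lemma \ref{l5}, $V=O_P(n)$. Sum the last display with the coefficients in the formula for $T$, and use the Cauchy--Schwarz inequality:
\[
E'T^2\le\frac{CV}{n^2}+\frac Cn\sum_W(n\eta\,o_W)^{1/2}(|W|V_W)^{1/2}
\le\frac{CV}{n^2}+C\eta V^{1/2}=O_P(n^{-1/4}).\qedhere
\]
\end{proof}

\subsection{The largest local power of an invariant test}

Let $\mathcal I_\alpha$ be the class of tests of \eqref{H} that have level $\alpha$ for every $\Sig$ and are unchanged when all observations are multiplied by one orthogonal matrix. Such tests are functions of $\bM$.

Put $s_i=\bq_i^\top{\bf1}$, so that $s_i^2=n(\bu_i^\top\Xb)^2/\ell_i$ for $i\le p$. Under $H_0$ the vector $s$ is uniform on the sphere of radius $\sqrt n$ in $\mathbb R^n$ and is independent of $\ell$. Let $w_1,\dots,w_n$ be functions of $\ell$, not all equal. We denote by $\phi[w]$ the test that rejects when $\sum w_is_i^2$ exceeds its conditional upper $\alpha$ point given $\ell$. It has size exactly $\alpha$ for every $\Sig$. This is the calibration principle of L\"auter, Glimm and Kropf \cite{LGK} and Langsrud \cite{La}. All weights used below are constant for $i>p$, so $\phi[w]\in\mathcal I_\alpha$.

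For a bounded continuous function $w$ we take $w_i=w(\ell_i)$ and put
\[
\Delta_n(w)=(2n)^{-1/2}\sum_{i=1}^nw(\ell_i)(s_i^2-1).
\]
Represent $s$ as a normalized Gaussian vector. Lyapunov's theorem then shows that, under $H_0$ and given $\ell$, these statistics are jointly asymptotically normal with mean zero and covariances $\langle w,w'\rangle$.

For $v\in\mathbb R^n$ define $\Omega(v)=Ee^{v^\top s}$ and $L_v(s)=\prod_i\cosh(v_is_i)/\Omega(v)$. Then $EL_v=1$.

\begin{lemma}\label{l8}
Uniformly for $|v|^2\le C\sqrt n$,
\begin{equation}\label{Om}
\log\Omega(v)=\frac{|v|^2}2-\frac{|v|^4}{4n}+o(1).
\end{equation}
Uniformly for $\sum_i(v_i^6+v_i'^6)\le Cn^{-1/2}$, the expectation $EL_vL_{v'}$ is bounded, and
\begin{equation}\label{sec}
EL_vL_{v'}=\exp\Big(\frac12\sum_iv_i^2v_i'^2-\frac{|v|^2|v'|^2}{2n}\Big)+o(1).
\end{equation}
\end{lemma}

\begin{proof}
The moments of $s_1$ give $\Omega(v)e^{-|v|^2/2}=E\prod_{0\le j<N}(1+2j/n)^{-1}$, where $N$ is Poisson with mean $|v|^2/2$. The product is at most one, and it equals $\exp\{-|v|^4/(4n)\}+o_P(1)$. This proves \eqref{Om}.

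In the second statement, H\"older's inequality gives $|v|^2=O(\sqrt n)$ and $\sum v_i^4=O(1)$. Also $\max|v_i|\to0$, and the same bounds hold for $v'$. Let $\varepsilon_i$ be independent random signs, $v''=(\varepsilon_iv_i')_i$ and $Y=v^\top v''$. Then $|Y|=O(\sqrt n)$, and \eqref{Om} gives
\[
EL_vL_{v'}=\frac{E\,\Omega(v+v'')}{\Omega(v)\Omega(v')}
=E\exp\Big\{Y-\frac{|v|^2|v'|^2}{2n}+O\Big(\frac{|Y|}{\sqrt n}\Big)+o(1)\Big\}.
\]
The variable $Y$ is sub-Gaussian with a bounded parameter, so the $O$ term is negligible. Finally, $Ee^Y=\prod_i\cosh(v_iv_i')=\exp\{\frac12\sum_iv_i^2v_i'^2+o(1)\}$.
\end{proof}

\begin{theorem}\label{t2}
Assume A1 and A2, and consider the alternatives \eqref{alt} with profile $G$.

(i) Let $\bd$ be subcritical. Let $Q_n$ be the null law with covariance $\Sig+\bmu\bmu^\top$, and let $\mathcal L_n$ be the likelihood ratio of $\bM$ under $(\bmu,\Sig)$ with respect to $Q_n$. Under $Q_n$,
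\begin{equation}\label{lan}
\log\mathcal L_n=\sqrt{c/2}\,\Delta_n(k_G)-\frac c4\|k_G\|^2+o_P(1).
\end{equation}
Consequently,
\begin{equation}\label{env}
\sup_{\phi\in\mathcal I_\alpha}E_{\bmu,\Sig}\,\phi\to\Phi\big(-z_\alpha+\sqrt{c/2}\,\|k_G\|\big)<1 .
\end{equation}

(ii) If $\bd$ is supercritical, the supremum in \eqref{env} tends to one.
\end{theorem}

\begin{proof}
(i) Unmarked expectations refer to the null law $P_0$ with covariance $\Sig$. Put $\tau=\sqrt p\,\bd^\top\Sig^{-1}\bd$ and
\[
v_i=n^{-1/2}p^{1/4}g_i,\qquad v_i^\circ=n^{-1/2}p^{1/4}k_G(\ell_i)^{1/2}.
\]
The likelihood ratio of the full data with respect to $P_0$ is $\exp(v^\top s-\tau/2)$. Averaging over the signs of the $\bu_i$ shows that, for every test $\phi$ based on $\bM$,
\[
E_{\bmu,\Sig}\,\phi=E(\phi RL_v),\qquad R=\Omega(v)e^{-\tau/2}.
\]
On the other hand,
\[
R_1=\frac{dQ_n}{dP_0}=(1+\tau/n)^{-n/2}\exp\Big\{\frac{|v|^2}{2(1+\tau/n)}\Big\}.
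\]
Both $R$ and $R_1$ are functions of $(\ell,{\bf U})$. The variable $|v|^2$ has the law of $\tau\chi_n^2/n$. By \eqref{Om}, both $\log R$ and $\log R_1$ equal $(|v|^2-\tau)/2-\tau^2/(4n)+o_P(1)$, which is $O_P(1)$. Both ratios are at most $C\exp\{(|v|^2-\tau)/2\}$, so each of their moments is bounded for large $n$. It follows that $E|R-R_1|\to0$, and that $P_0$ and $Q_n$ are mutually contiguous.

We now replace $v$ by $v^\circ$, using a truncated second moment as in Perry et al.\ \cite{PWBM}. Let $\mathcal E=\{n^{-1}\sum g_i^6\le L\}$. Let primes refer to a second copy of ${\bf U}$, conditionally independent of the first given $\ell$. Condition on $(\ell,{\bf Q})$ and apply the Cauchy--Schwarz inequality. This gives
\begin{equation}\label{cs}
|E\,\phi R(L_v-L_{v^\circ})|\le2E(R1_{\mathcal E^c})
+\Big[E\big\{RR'1_{\mathcal E}1_{\mathcal E'}\,E_s(L_v-L_{v^\circ})(L_{v'}-L_{v^\circ})\big\}\Big]^{1/2},
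\end{equation}
where $E_s$ integrates over $s$ only.

Apply Lemma \ref{l7} with the weights $k_G(\ell_i)$, and then with the weights $\min(g_i'^2,L_1)$. By Lemma \ref{l5}, truncation at $L_1$ causes an error $O_P(1/L_1)$. Hence
\[
\frac1n\sum_ig_i^2k_G(\ell_i)\to\int k_G^2\,d\uF,\qquad\frac1n\sum_ig_i^2g_i'^2\to\int k_G^2\,d\uF .
\]
Also $n^{-1}\sum g_i^2\to|G|=\int k_G\,d\uF$. Expand the product under $E_s$ into four terms. By \eqref{sec}, on $\mathcal E\cap\mathcal E'$ each term is bounded and tends to $\exp(c\|k_G\|^2/2)$, so the four terms cancel in the limit. Since $RR'$ is uniformly integrable, the last term of \eqref{cs} tends to zero. The first term is uniformly small when $L$ is large, by Lemma \ref{l5}.

Thus $E_{\bmu,\Sig}\,\phi-E_{Q_n}(\phi L_{v^\circ})\to0$ uniformly in $\phi$. As $L_{v^\circ}$ is a function of $\bM$, this means that $E_{Q_n}|\mathcal L_n-L_{v^\circ}|\to0$. Now use $\log\cosh x=x^2/2-x^4/12+O(x^6)$, the bound $v_i^\circ=O(n^{-1/4})$, the law of large numbers for the $s_i^4$, and \eqref{Om}. We obtain
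\[
\log L_{v^\circ}=\frac12\sum_i(v_i^\circ)^2(s_i^2-1)-\frac14\sum_i(v_i^\circ)^4+\frac{|v^\circ|^4}{4n}+o_P(1),
\]
which is \eqref{lan}.

Le Cam's first and third lemmas \cite[Chapter 6]{vdV} now apply. The law of $\bM$ under the alternative is contiguous to its law under $Q_n$. For bounded continuous $w$ with $\|w\|>0$,
\begin{equation}\label{lin}
E_{\bmu,\Sig}\,\phi[w]\to\Phi\Big(-z_\alpha+\sqrt{c/2}\,\frac{\langle w,k_G\rangle}{\|w\|}\Big).
\end{equation}
Every test in $\mathcal I_\alpha$ has level $\alpha$ under $Q_n$, so the Neyman--Pearson lemma gives the upper bound in \eqref{env}. It is attained by $\phi[k_G]$, or by the constant test if $G=0$.

(ii) Couple the null and the alternative by keeping $\bS_0$ and adding $p^{1/4}\bd$ to $\by$. The Schur complement formula gives
\[
\frac1n\sum_i\frac{s_i^2}{\ell_i-z}=-\frac1{z\{1+\by^\top(\bS_0-z)^{-1}\by/n\}} .
\]
The expression in braces tends to $\omega/z$. By \eqref{drift}, the shift changes it by $n^{-1}\sqrt p\,\{\int b_{r_z}dG+o_P(1)\}$. The shift changes $\sum_i(\ell_i-z)^{-1}$ by $O(1)$. Hence the change in $\Delta_n(r_z)$ tends to
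\[
\sqrt{c/2}\int\frac{t\,dG(t)}{\omega(t-\omega)}=\sqrt{c/2}\int r_z\,d(\kappa_G-|G|\uF).
\]
For a nonzero real function $w$ in the span of the $r_z$, the test $\phi[w]$ therefore has limiting power
\[
\Phi\Big(-z_\alpha+\frac{\sqrt{c/2}}{\|w\|}\int w\,d(\kappa_G-|G|\uF)\Big).
\]
By Lemma \ref{l2}(ii), $\kappa_G$ gives positive mass to a compact $\uF$-null set. Take a continuous function with values in $[0,1]$ that equals one on this set and vanishes outside a small neighbourhood of it. Let $w$ approximate this function uniformly. The limiting power can then be made arbitrarily close to one.
\end{proof}

\begin{remark}
Averaging an arbitrary level $\alpha$ test over the orthogonal group gives a member of $\mathcal I_\alpha$. So \eqref{env} also bounds the power of every test, invariant or not, averaged over the rotations $({\bf O}\bmu,{\bf O}\Sig{\bf O}^\top)$. The bound applies even to tests that know $H$ and $G$.
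\end{remark}

We can now compare $T_N^2$ with this bound. Define $\mathcal Tr_z=(\omega^2/z)r_z$, and extend $\mathcal T$ linearly. From $\int r_z\,d\uF=-1/\omega$ and $\int r_z\,d\kappa_t=1/(t-\omega)$ we get, when $\Theta(t)>1$,
\begin{equation}\label{cov}
\langle r_{z_1},r_{z_2}\rangle=\frac1{\omega_1\omega_2}\Big(\frac{\omega_1-\omega_2}{z_1-z_2}-1\Big),\qquad
\langle r_z,k_t\rangle=\frac t{\omega(t-\omega)} .
\end{equation}
Therefore $\langle\mathcal Tf,\mathcal Tg\rangle=D(f,g)$ and $\langle\mathcal Tf,k_t\rangle=b_f(t)$. Since $D(f,f)\le h_2^2\sup_If^2$, the map $\mathcal T$ extends to all real continuous $f$, with values in $\mathcal H$, and both identities persist. Put $w_N=\mathcal Ta$. Then $\|w_N\|^2=cd$, and the power \eqref{pow} equals the right side of \eqref{lin} with $w=w_N$.

\begin{theorem}\label{t3}
Assume A1 and A2, and let $\bd$ be subcritical with profile $G\ne0$. The decomposite test attains the bound \eqref{env} if and only if $G$ is a multiple of $G_N$. Against a supercritical $\bd$ it never attains the largest power.
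\end{theorem}

\begin{proof}
By the Cauchy--Schwarz inequality, the bound is attained exactly when $w_N$ is a positive multiple of $k_G$. Lemma \ref{l3} gives
\[
\langle w_N-k_G,\mathcal Tr_z\rangle=\frac\omega z\int\frac{t\,d(G_N-G)(t)}{t-\omega}.
\]
The $r_z$ span a dense subspace, and $\omega(\mathbb C^+)$ is open. By uniqueness of Stieltjes transforms,
\begin{equation}\label{iff}
w_N=k_G\quad\mbox{if and only if}\quad G=G_N .
\end{equation}
This proves the first claim. The second follows from Theorems \ref{t1} and \ref{t2}(ii).
\end{proof}

The same argument shows that the map $G\mapsto k_G\in\mathcal H$ is injective.

\subsection{The projected statistic $T_P^2$}

To compare tests in all directions at once, we add one assumption.

A3. The set of eigenvalues of $\Sig$ converges in Hausdorff distance to a compact set $J$ on which $\Theta>1$.

Under A3 every sequence \eqref{alt} is subcritical, and the possible profiles are all the finite measures on $J$. Let $\mathcal K=\{k_G:G\mbox{ is such a measure}\}$. Since $k_G(0)=0$ and $\int k_G\,d\uF=|G|$, the Cauchy--Schwarz inequality gives
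\begin{equation}\label{coer}
\|k_G\|^2\ge(1/c-1)|G|^2 .
\end{equation}
By weak compactness, $\mathcal K$ is a closed convex cone in $\mathcal H$. Let $w_P=k_{G_P}$ be the projection of $w_N$ on $\mathcal K$. It is nonzero, because $\langle w_N,k_t\rangle=b_a(t)>0$. Put
\[
e=\|w_N\|/\|w_P\|\ge1 .
\]
Improving a test by projection on a cone of alternatives is a familiar idea in order restricted inference; see Cohen, Kemperman and Sackrowitz \cite{CKS}. Here the mean is unrestricted, and the cone arises because a profile is a positive measure.

To estimate $w_P$ we need consistent estimators $\widehat H$ and $\widehat J$ based on $\ell$. If $J$ is known, we take $\widehat J=J$. If $J=\supp H$, that is, if $\Sig$ has no outlying eigenvalues, then nothing needs to be known.

\begin{lemma}\label{l9}
There are functions $\widehat H$ and $\widehat J$ of $(n,p,\ell)$ with the following properties. Under $H_0$, A1 and A2, $\widehat H\to H$ weakly. If A3 also holds with $J=\supp H$, then $\widehat J\to J$ in Hausdorff distance.
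\end{lemma}

\begin{proof}
For a list $\gamma'$ of $p$ positive numbers, let $H_{\gamma'}$ be its empirical law. Let $F_{\gamma'}$ be the expectation of the spectral distribution function $F_\bA$ when $\bmu={\bf0}$ and $\Sig={\rm diag}(\gamma')$. Put
\[
\mathcal C=\Big\{\gamma'\in[\ell_p/2,2\ell_1]^p:\int_0^\infty(F_\bA-F_{\gamma'})^2e^{-x}dx\le n^{-1/2}\Big\}.
\]
Changing one observation changes $F_\bA$ by at most $1/p$, so its variance at each point is $O(1/n)$. Also $\ell_p\le{\bf v}_k^\top\bA{\bf v}_k\le\ell_1$, and we apply this to the smallest and the largest $\gamma_k$. It follows that the true list belongs to $\mathcal C$ with probability tending to one.

The law $F$ determines $\zeta$ on the open set $\omega(\mathbb C^+)$, and hence it determines $H$. A subsequence argument then gives $\max_{\mathcal C}W_1(H_{\gamma'},H)\to0$, where $W_1$ is the Wasserstein distance. Let $\widehat H$ be the law of the lexicographically first member of $\mathcal C$. Define
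\[
r=\Big\{n^{-1}+\max_{\mathcal C}W_1(H_{\gamma'},\widehat H)\Big\}^{1/4},\qquad
\widehat J=\{t\in\supp\widehat H:\widehat H([t-r,t+r])\ge r^2\}.
\]
Then $r\to0$. If a point of $\widehat J$ were farther than $2r$ from every $\gamma_k$, we would have $W_1(\widehat H,H^{(p)})\ge r^3>r^4$. This is impossible when the true list is in $\mathcal C$.

Conversely, a fixed open interval that meets $\supp H$ has $\widehat H$-mass bounded away from zero. Cut it into $O(1/r)$ pieces of length at most $r$. For small $r$ one piece has mass at least $r^2$, and so it contains a point of $\widehat J$. A finite covering of $J$ completes the proof.
\end{proof}

Compute $\hat a$ and $\hat k_t$ from $(p/n,\widehat H)$. Let $\widehat G$ minimize, over finite measures $G$ on $\widehat J$, the convex quadratic criterion
\begin{equation}\label{qp}
\frac1n\sum_{i\le p}\hat k_G(\ell_i)^2-\Big\{\frac1n\sum_{i\le p}\hat k_G(\ell_i)\Big\}^2
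-\frac2n\sum_{i\le p}\frac{\hat a(\ell_i)}{\ell_i}\int t^2\hat k_t(\ell_i)\,dG(t).
\end{equation}
Put $\hat w_i=\hat k_{\widehat G}(\ell_i)$, which is zero for $i>p$. If some step is undefined, take $\hat w_i=1\{i\le p\}$. The projected statistic is
\begin{equation}\label{TP}
T_P^2=\sum_i\hat w_is_i^2=n\Xb^\top\Big(\sum_{i\le p}\frac{\hat w_i}{\ell_i}\bu_i\bu_i^\top\Big)\Xb,
\end{equation}
and the $T_P^2$-test is $\phi[\hat w]$.

Call a limiting power function \emph{admissible} if no sequence in $\mathcal I_\alpha$ is asymptotically at least as powerful against all alternatives \eqref{alt} and more powerful against one of them.

\begin{theorem}\label{t4}
The $T_P^2$-test has size exactly $\alpha$ for all $n>p$ and all $\Sig>0$. Assume A1--A3, where either $J=\supp H$ or $J$ is known.

(i) Against every profile $G$, its limiting power is \eqref{lin} with $w=w_P$. This is at least
\[
\Phi\Big(-z_\alpha+\frac{e}{\sqrt{2d}}\int b_a\,dG\Big).
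\]

(ii) Its limiting power function is admissible.

(iii) We have $e>1$ if and only if $\zeta(t)\in\B$ for some real $t\notin J$. In that case the $T_P^2$-test is strictly more powerful than the decomposite test against every $G\ne0$. Otherwise the two tests have the same limiting power function, and so the decomposite test is admissible.
\end{theorem}

\begin{proof}
The weights depend only on $\ell$ and are not all equal. Hence the size is exact.

(i) The matrix $\Sig+\bmu\bmu^\top$ also satisfies A2 and A3, so we may work under $Q_n$. Take a compact neighbourhood $J'$ of $J$ on which $\Theta>1$. By Lemmas \ref{l1}, \ref{l2} and \ref{l9}, $\hat k_t(x)\to k_t(x)$ uniformly on $J'\times I$. So \eqref{qp} converges to
\[
\|k_G\|^2-2\int b_a\,dG=\|k_G-w_N\|^2-\|w_N\|^2,
\]
uniformly over measures on $J'$ of bounded mass. The quadratic and linear parts converge separately, so \eqref{coer} shows that $|\widehat G|$ is bounded with probability tending to one.

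The limiting criterion is weakly continuous, and $G_P$ is its unique minimizer among measures on $J$. Since $\widehat J\to J$, we get $\widehat G\to G_P$ weakly. Therefore $\max_i|\hat w_i-w_P(\ell_i)|\to0$. Conditioning on $\ell$ shows that $\phi[\hat w]-\phi[w_P]\to0$, and contiguity then gives \eqref{lin} with $w=w_P$.

Projection on a convex cone satisfies $\langle w_N-w_P,k_G\rangle\le0$ for all $k_G\in\mathcal K$. Thus
\[
\frac{\langle w_P,k_G\rangle}{\|w_P\|}\ge e\,\frac{\langle w_N,k_G\rangle}{\|w_N\|},
\]
which is the stated bound.

(ii) Take an alternative with profile $G_P$. Let $l$ be the upper $\alpha$ point of the limiting law of $\mathcal L_n$ under $Q_n$, and put $\phi^*=1\{\mathcal L_n>l\}$. The $T_P^2$-test attains \eqref{env} at this alternative. If $\phi\in\mathcal I_\alpha$ also attains it, then
\[
0\le E_{Q_n}\{(\phi^*-\phi)(\mathcal L_n-l)\}\le o(1).
\]
The integrand is nonnegative and the limiting law of $\mathcal L_n$ is continuous. Hence $\phi-\phi^*\to0$ under $Q_n$. The same holds for $\phi[\hat w]$, so $\phi-\phi[\hat w]\to0$. By the contiguity shown in the proof of Theorem \ref{t2}, this convergence passes to $P_0$, and from there to every alternative \eqref{alt}. So $\phi$ has the same limiting power as the $T_P^2$-test everywhere.

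(iii) We have $e=1$ exactly when $w_N\in\mathcal K$. By \eqref{iff}, this means that $G_N(\mathbb R\setminus J)=0$. Recall that $\supp H\subset J$ and that $\rho>0$ on $\B$. Recall also that $\sigma_x(\mathbb R\setminus J)>0$ exactly when $x\in\zeta(\mathbb R\setminus J)$. By \eqref{GN}, $e>1$ if and only if $\B\cap\zeta(\mathbb R\setminus J)$ has positive Lebesgue measure.

The set $\B$ is open, and $\zeta$ is analytic and nonconstant on each component of $\mathbb R\setminus J$. So the intersection has positive measure as soon as it is nonempty. The remaining claims follow from (i), (ii) and the positivity of $b_a$.
\end{proof}

\begin{corollary}\label{c1}
Assume A1 and A2, and suppose that $\max_k{\rm dist}(\gamma_k,\supp H)\to0$. Suppose also that, for some $\epsilon>0$, $H([t-r,t+r])\ge\epsilon r$ for all $t\in\supp H$ and $0<r\le1$. Then the decomposite test is admissible if and only if $\supp H$ is an interval or a point. In every other case the fully data-driven $T_P^2$-test is strictly more powerful against every $G\ne0$.
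\end{corollary}

\begin{proof}
The lower bound on $H$ gives $\int|t-t_0|^{-1}dH(t)=\infty$ for each $t_0\in J=\supp H$. So $\Theta=\infty$ on $J$, and A3 holds. If $J$ is convex, it carries $G_N$, and $e=1$. If $(t_1,t_2)$ is a gap of $J$, then $\zeta(t_1+)=+\infty$ and $\zeta(t_2-)=-\infty$. Thus $\zeta$ maps the gap onto $\mathbb R$, and $e>1$.
\end{proof}

\section{The comparison of tests in examples}

\subsection{Relative efficiencies}

As in \cite{TT}, the asymptotic relative efficiency (ARE) of two tests is the ratio of the terms added to $-z_\alpha$ in their limiting powers. The ARE of $T_N^2$ with respect to the bound \eqref{env} is the cosine of the angle between $w_N$ and $k_G$. The ARE of $T_P^2$ with respect to $T_N^2$ is at least $e$.

\medskip
{\bf Case 1.} Let all eigenvalues of $\Sig$ equal one, except for one eigenvalue $t$, and let $\bd$ point along its eigenvector. Then $\Theta(t)=c/(t-1)^2$. On $\B$ we have $|\omega_x|^2=x$ and $2\re\omega_x=x+1-c$. Hence $a=1$ on $\B$, and $d=1$.

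Suppose that $|t-1|<\sqrt c$. Then $b_a(t)=t$. For $t\ne1,1-c$, put $t^*=1+c/(t-1)$ and $z_0=\zeta(t)=tt^*$. Then $\omega(z_0)=t^*$, and $k_t=(1+z_0r_{z_0})/(1-t)$ on $\supp\uF$. By \eqref{cov},
\[
\|k_t\|^2=\frac{t^2}{c-(t-1)^2},
\]
and continuity covers the two excluded values. The ARE of $T_N^2$ with respect to the best invariant test is therefore
\[
\sqrt{1-(t-1)^2/c}\,.
\]
It equals one at $\Sig={\bf I}$, in agreement with \cite{TT}, and it falls to zero at the threshold. Beyond the threshold the best invariant power is one.

\medskip
{\bf Case 2.} Let $\Sig=(\varrho^{|i-j|})$ with $|\varrho|<1$, which is the model used for the numerical work in \cite{TT}. The eigenvalues lie in the range of the spectral density, which is a Lipschitz function. By Szeg\H o's theorem, $H$ is the law of that function at a uniformly distributed frequency. Corollary \ref{c1} applies, and the decomposite test is admissible, although $\widehat\Sig_{LW}$ is not consistent for $\varrho\ne0$.

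\medskip
{\bf Case 3.} Let the eigenvalues of $\Sig$ take finitely many fixed values, at least two, each with a positive limiting proportion. By Corollary \ref{c1}, the $T_P^2$-test is strictly better than the decomposite test in every direction, for every $c\in(0,1)$.

\subsection{The size of the gain}

This subsection is an illustration only. It rests on a formal passage to the limit, and no theorem depends on it.

In Case 3 take $cH=c_1\delta_{\{T\}}+c_2\delta_{\{1\}}$, put $q=1-c_1$, and let $T\to\infty$. The two parts of the bulk become rescaled Mar\v cenko--Pastur laws. Integrating against them gives
\begin{gather*}
b_a(T)=1+2c_2/q,\quad b_a(1)=1,\quad\|k_T\|^2=1/c_1,\quad\|k_1\|^2=q^2/c_2,\quad\langle k_T,k_1\rangle=0,\\
\|w_P\|^2=c_1(1+2c_2/q)^2+c_2/q^2,\qquad\|w_N\|^2=\|w_P\|^2+4c_1^2c_2^2/q^3 .
\end{gather*}
Table 1 shows the resulting values at $\alpha=0.05$, for any alternative against which the decomposite test has power one half.

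\begin{table}[h]
\centering
\caption{Limiting powers and ARE for two widely separated eigenvalues.}
\medskip
\begin{tabular}{ccccc}
\toprule
$c_1$&$c_2$&$T_N^2$-test&$T_P^2$-test&ARE\\
\midrule
0.30&0.30&0.500&0.519&1.028\\
0.60&0.30&0.500&0.608&1.166\\
0.80&0.15&0.500&0.718&1.350\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion and open problems}

The local power of the decomposite test can be found without any convergence of the sample eigenvectors. It depends on the mean only through its spectral profile, and so does the best invariant power in every subcritical direction. The two agree exactly for multiples of $G_N$. Under A3, the decomposite test is admissible when the population spectrum carries $G_N$. Otherwise the $T_P^2$-test improves on it everywhere.

Several cases are not covered. These include directions that approach the critical set $\Theta=1$, unbounded spectra, non-normal data and $c\ge1$. When $\Sig$ has subcritical outlying eigenvalues, the $T_P^2$-test needs the set $J$ to be supplied. Finally, the estimator in Lemma \ref{l9} was chosen for its short proof. A computationally efficient version, and a study of the test in finite samples, remain to be done.

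\end{document}
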